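# When an Unspecialized Student Reveals Its Teacher: A Sharp Width Threshold in the High-Temperature Soft Committee Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the symmetric plateau of the soft committee machine (SCM), no student unit is aligned with a teacher unit. We ask whether the teacher units can nevertheless be reconstructed from the student weights alone. We consider the high-temperature Gibbs measure of the ReLU SCM with $N$ inputs, $K$ student units and $M$ random orthonormal teacher units, at fixed load $0<\alpha<2\pi$ and for $N^{1/3}\ll M\ll N$. We find an explicit critical width $K_c\asymp MN\min(M^2,N)$ and prove the following for $N^2\ll K=O(K_c)$. Below $K_c$, no estimator attains a nonvanishing overlap with the teacher units. At $K_c$ the attainable overlap jumps to a positive value, and it approaches one for large $K/K_c$. We compute the limiting information that the student carries about the teacher, beyond the span and the sum of the teacher vectors, and show that it has a kink at $K_c$. The student's own generalization error stays at its plateau value throughout.

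## I. Introduction

Statistical mechanics describes a trained network by its overlaps with the rule that produced the data [1,2]. In the soft committee machine these overlaps distinguish two phases [3–5]. At small load all student units have the same relation to every teacher unit, and the generalization error stays on a plateau. At large load the student units specialize to individual teacher units.

Afanah and Rosenow [6] extended the high-temperature theory of the ReLU SCM to ultra-wide students, $K\ge N$. They replaced the student–student overlaps $Q_{il}$ and the student–teacher overlaps $R_{ij}$ by three aggregates,

$$\tilde Q=\frac{M}{K^2}\sum_{i,l}Q_{il},\qquad \tilde R=\frac1K\sum_{i,j}R_{ij},\qquad \tilde r=\frac1K\sum_{i,j}R_{ij}^2 .\tag{1}$$

For $M\ll N$ they found a plateau that ends near $\alpha=2\pi$. Its height saturates as the student is widened.

The aggregates (1) depend on the teacher vectors only through their span and their sum. They are unchanged when the teacher is rotated by the group $O(M-1)$ that fixes both, although a typical such rotation produces entirely different hidden units. Does a plateau student retain any record of this rotation?

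We show that the answer changes at a sharp width $K_c\asymp MN\min(M^2,N)$. We assume $0<\alpha<2\pi$, $N^{1/3}\ll M\ll N$ and $N^2\ll K=O(K_c)$. The cloud of student vectors has a small skewness and a small excess kurtosis along each teacher direction. Above $K_c$ these suffice to locate the teacher units, without access to the training data. Below $K_c$ no procedure can do so. The transition leaves the limits of the aggregates (1) and of the generalization error unchanged.

Earlier equilibrium theories detect specialization through macroscopic overlaps of individual units. This applies to the quenched ReLU SCM [7], to Bayes-optimal networks [8,9], and to the condensation of units in wide networks [10,11]. Methods that extract a teacher from an over-parameterized student likewise use students whose units have already aligned [12,13]. To our knowledge, reconstruction from a plateau student has not been studied.

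Our problem resembles independent component analysis [14,15], except that the samples are interacting hidden units whose law must first be derived. We reduce it to a spiked tensor model of rank $M$ in dimension $M$. The formulas of Refs. [16–18] concern fixed rank, so we include a proof of the version needed here. We borrow the mean-field variational principle from Ref. [19], the Lindeberg argument for weak channels from Ref. [20], and the convexity approach to Hamilton–Jacobi equations from Ref. [17].

## II. Model

The student $W=(w_1,\dots,w_K)$ consists of unit vectors in $\mathbb R^N$. The teacher $B=(b_1,\dots,b_M)$ is a uniformly random orthonormal frame. For a standard Gaussian input $\xi$ and $g(x)=\max(x,0)$, the outputs are

$$\sigma_W=\frac{\sqrt M}{K}\sum_i g(w_i\cdot\xi),\qquad \tau_B=\frac1{\sqrt M}\sum_j g(b_j\cdot\xi).\tag{2}$$

The generalization error is $\varepsilon_g=\frac12\|\sigma_W-\tau_B\|^2$, with the $L^2$ norm over $\xi$. Two units with overlap $q$ have correlation

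$$k(q)=\frac q4+\frac{\sqrt{1-q^2}+q\arcsin q}{2\pi}=\frac1{2\pi}+\frac q4+\frac{q^2}{4\pi}+\psi(q).\tag{3}$$

Here $\psi(q)=q^4/(48\pi)+\cdots$ is even, has nonnegative Taylor coefficients, and satisfies $\psi(1)=\frac14-\frac3{4\pi}$. As in Ref. [6], the student is drawn from the high-temperature Gibbs measure

$$P(dW\mid B)\propto e^{-\alpha NK\varepsilon_g}\prod_i dw_i ,\tag{4}$$

where $dw$ is the uniform probability measure on the sphere. We take Eq. (4) as the definition of the model and keep the full kernel (3).

Let $V$ be the span of the teacher vectors, $\bar b=M^{-1}\sum_jb_j$, and $V_0=V\cap\bar b^\perp$. The pair $\Theta=(V,\bar b)$ is all that enters Eq. (1). We measure what the student reveals by three quantities:

- the conditional mutual information $I(B;W\mid\Theta)$;
- the best overlap $\varrho=\sup\mathbb E\,M^{-1}\sum_j\max_l|\hat b_l\cdot b_j|$, over unit vectors $\hat b_1,\dots,\hat b_M$ computed from $W$;
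- the best error $\varepsilon^*=\inf\mathbb E\,\frac12\|\hat\tau-\tau_B\|^2$, over all predictors $\hat\tau$ computed from $W$.

Estimators may be randomized, and their running time is unrestricted.

Put $a=\alpha/(2\pi)$ and $v=1/(1-a)$. The skewness and kurtosis parameters are

$$\kappa_3=\frac{a\,v^{3/2}}{M\sqrt N},\qquad \kappa_4=\frac{a\,v^2}{N}.\tag{5}$$

Their combined effect over $K$ units is described by

$$\Lambda(q)=\lambda_3q^3+\lambda_4q^4,\qquad \lambda_3=\lim\frac{K\kappa_3^2}{6M},\qquad \lambda_4=\lim\frac{K\kappa_4^2}{24M}.\tag{6}$$

The entropic term is

$$D(q)=\sup_{s\ge0}\Big[\frac{sq}2-\Psi(s)\Big],\qquad \Psi(s)=\frac s2-\frac14-\iint\ln|x-y|\,\vartheta_s(dx)\,\vartheta_s(dy),\tag{7}$$

where $\vartheta_s$ is the free convolution of $\frac12(\delta_{\sqrt s}+\delta_{-\sqrt s})$ with the semicircle law of variance one. The critical width is

$$K_c=\min_{0<q\le1}\ \frac{2M\,D(q)}{\kappa_3^2q^3/6+\kappa_4^2q^4/24}\ \asymp\ MN\min(M^2,N).\tag{8}$$

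## III. Results and Discussion

**Theorem.** *Fix $0<\alpha<2\pi$. Let $N\to\infty$ with $N^{1/3}\ll M\ll N$ and $K\gg N^2$, and suppose that the limits in Eq. (6) exist and are finite. Put $\omega=\lim K/K_c$. Let $q_-$ and $q_+$ be the smallest and largest maximizers of $\frac12\Lambda-D$ on $[0,1]$. There is a universal $c>0$ such that the following hold.*

*(i) In probability, $\max_{i,j}|R_{ij}|\to0$, $(\tilde Q,\tilde R,\tilde r)\to(1,1,0)$ and $\varepsilon_g\to\frac18-\frac1{4\pi}$.*

*(ii) The information satisfies*

$$\frac{I(B;W\mid\Theta)}{M^2}\to\frac{\Lambda(1)}2-\max_{0\le q\le1}\Big[\frac{\Lambda(q)}2-D(q)\Big].\tag{9}$$

*The maximum is zero for $\omega\le1$ and at least $c(\omega-1)$ for $\omega>1$.*

*(iii) If $\omega<1$, then $\varrho\to0$ and $\varepsilon^*\to\frac12\psi(1)=\frac18-\frac3{8\pi}$. This remains true if the estimators are also given $\Theta$.*

*(iv) If $\omega>1$, then $q_-\ge c$. With $\ell=1-(1-q_-^4)^{1/2}$,*

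$$\ell\le\liminf\varrho\le\limsup\varrho\le\sqrt{q_+},\qquad \limsup\varepsilon^*\le\frac12\Big[\psi(1)-\frac{\psi(\ell)^2}{\psi(1)}\Big].\tag{10}$$

*Moreover, $\ell\to1$ as $\omega\to\infty$.*

Since $K_c\gg N^2$, the hypotheses cover both sides of the threshold. Part (i) confirms the ultra-wide plateau of Ref. [6] in this regime. The proof is given in Appendices A–D.

To see where Eq. (5) comes from, note that a typical overlap is $R_{ij}\approx M^{-1}+\sqrt{v/N}\,z$ with $z$ nearly standard Gaussian. The first term of the Gibbs exponent that depends on more than $\Theta$ is $aN\sum_jR_{ij}^4/24$. Its cubic and quartic parts in $z$ are

$$p(z)=\frac{\kappa_3}6z^3+\frac{\kappa_4}{24}z^4 .\tag{11}$$

### A. Threshold for $N^{1/3}\ll M\ll\sqrt N$

Here the skewness dominates. With $\lambda_d^c=\min_q2D(q)/q^d$,

$$K_c\sim6\lambda_3^c\,\frac{(1-a)^3}{a^2}\,M^3N .\tag{12}$$

The ReLU kernel has no cubic term. The skewness is produced by the quartic term together with the mean overlap $1/M$ that $\tilde R=1$ enforces.

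### B. Threshold for $\sqrt N\ll M\ll N$

Here the kurtosis dominates, and

$$K_c\sim24\lambda_4^c\,\frac{(1-a)^4}{a^2}\,MN^2 .\tag{13}$$

The example $N=10^{12}$, $M=10^6$ of Ref. [6] lies at the crossover between the two regimes. A truncated large-$s$ expansion of Eq. (7) gives $\lambda_3^c\approx1.13$ and $\lambda_4^c\approx1.37$. These decimals are estimates and are not used in the proofs.

### C. Reconstruction for $K>K_c$

The lower bound in Eq. (10) is attained in two steps.

1. Diagonalize $\Sigma_W=K^{-1}\sum_iw_iw_i^T$. Let $\hat e$ be the top eigenvector, oriented along $\sum_iw_i$. Let $\hat V_0$ be the span of the next $M-1$ eigenvectors, and let $\hat x_i$ be the projection of $w_i$ onto $\hat V_0$.
2. Among orthonormal frames with span $\mathbb R\hat e\oplus\hat V_0$ and mean $\hat e/\sqrt M$, sample $\hat B$ with Haar density proportional to $\exp\sum_{i,j}p\big(\sqrt{N/v}\;\hat x_i\cdot\hat b_j\big)$.

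The first step recovers the linear and quadratic parts of the teacher. It lowers the error from about $0.045$ to about $0.0056$. By part (iii), nothing does better asymptotically below $K_c$. By part (iv), the second step reaches any prescribed positive error once $K/K_c$ is a large enough constant.

## IV. Conclusion

In the regime of the theorem, the symmetric plateau contains a discontinuous transition as a function of the student width. The plateau height has saturated, but the information in the weights keeps growing, and at $K_c$ it begins to identify individual teacher units.

The amount of training data grows with $K$ at fixed $\alpha$. The theorem therefore concerns what one equilibrium student retains, and it is not a bound on sample complexity. We have not determined the exact optimal overlap above $K_c$, and we do not claim that the sampling step is efficient. Finite $M/N$, widths $K=O(N^2)$ and finite temperature remain open.

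## Appendix A: Derivation of the plateau state

All appendices assume the hypotheses of the theorem. Constants $C,c$ do not depend on $N$. A centered vector $x$ is called $\sigma^2$-subgaussian if $\mathbb Ee^{h\cdot x}\le e^{\sigma^2|h|^2/2}$ for all $h$.

Let $P_0$ project onto $V_0$, and put $e=\sqrt M\,\bar b$ and $n=M-1$. For a unit vector $w$ write

$$x=P_0w,\quad y=w-x,\quad m=w\cdot\bar b,\quad R_j=w\cdot b_j=m+x_j,\quad \rho=\sqrt{1-|R|^2}.$$

Let $\Phi(w)=g(w\cdot\xi)\in L^2$ and $\Phi\mu=\int\Phi\,d\mu$. Then $\varepsilon_g=\frac M2\|\Phi\mu_W-\Phi\nu\|^2$, where $\mu_W$ and $\nu$ are the empirical measures of student and teacher. Let $\mu$ minimize the strictly convex, lower semicontinuous functional

$$\mathcal G(\mu)=\tfrac12\alpha NM\|\Phi\mu-\Phi\nu\|^2+\mathrm{KL}(\mu\,\|\,dw).$$

Its density is proportional to $\exp\big(\alpha NM\langle\Phi\nu-\Phi\mu,\Phi(w)\rangle\big)$. By uniqueness it is invariant under permutations of the $b_j$ and under $O(V^\perp)$. Completing the square and using Jensen's inequality gives

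$$P(dW\mid B)=Z_*^{-1}e^{-\frac12\alpha NKM\|\Phi\mu_W-\Phi\mu\|^2}\mu^{\otimes K}(dW),\qquad Z_*\ge e^{-\alpha NM/4}.\tag{A1}$$

Put $\Sigma=\mathbb E_\mu ww^T$ and $\bar w=K^{-1}\sum_iw_i$. Since the Taylor coefficients of $k$ are nonnegative, with probability at least $1-e^{-NM}$,

$$\|\Phi\mu_W-\Phi\mu\|+|\bar w-\mathbb E_\mu w|+\|\Sigma_W-\Sigma\|_F\le C/\sqrt K.\tag{A2}$$

In the next three subsections $w,w'$ are independent with law $\mu$, and $\mathbb E'$ averages over $w'$.

### 1. The mean

Let $\phi(q)=q^2/(4\pi)+\psi(q)$. Then

$$\mathcal G(\mu)-\tfrac12\alpha N\phi(1)=\tfrac18\alpha NM|\mathbb Ew-\bar b|^2+\tfrac12\alpha NM\,\mathbb E\phi(w\cdot w')+\Big[\mathrm{KL}-\alpha N\,\mathbb E\sum_j\phi(R_j)\Big].$$

Comparing second derivatives gives $2\pi\phi(q)\le-\frac12\ln(1-q^2)$, so $2\pi\sum_j\phi(R_j)\le-\ln\rho$. The bracket is therefore at least $-\ln\int\rho^{-aN}dw$. This is at least $-CM$, because $a<1$ and $\rho^2$ has law $\mathrm{Beta}(\frac{N-M}2,\frac M2)$ under $dw$.

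For the trial measure $dw$ conditioned on $|w\cdot e-M^{-1/2}|\le1/N$, the displayed expression is at most $C(M+N/M)$. Hence

$$M|\mathbb Ew-\bar b|^2+M\,\mathbb E\phi(w\cdot w')\le C(M/N+1/M)\to0.\tag{A3}$$

### 2. Log-concavity

Write $w\cdot w'=R\cdot R'+\rho\rho'\zeta$, where $\zeta$ is one coordinate of a uniform unit vector in $V^\perp$. The density of $R$ is proportional to $e^{-U}$, with

$$U=-(N-M-2)\ln\rho-\alpha N\sum_jk(R_j)+\alpha NM\,A(R),\qquad A(R)=\mathbb E'k(w\cdot w').$$

Let $\mathsf H=\nabla^2(-\ln\rho)=I/\rho^2+2RR^T/\rho^4$. Since $k''(q)=1/(2\pi\sqrt{1-q^2})$, the second term of $U$ has Hessian at least $-aN\mathsf H$.

Convexity of $k$ gives $\nabla^2A\succeq\chi\nabla^2\rho$, where $\chi=\mathbb E'[k'(w\cdot w')\rho'\zeta]$. We have $1-|w\cdot w'|\ge\rho\rho'(1-|\zeta|)$. Integrating $k''$ shows that replacing $-|\zeta|$ by $|\zeta|$ increases $k'$ by an amount in $[0,C|\zeta|]$. Thus $0\le\chi\le C/N$. As $\nabla^2\rho\succeq-\mathsf H$,

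$$\nabla^2U\succeq(N-aN-CM)\,\mathsf H\succeq(1-o(1))(N/v)\,I .$$

By the Bakry–Émery criterion [21], every 1-Lipschitz function of $R$ is $(v+o(1))/N$-subgaussian after centering. Symmetry gives $\mathbb Ex=0$, so $\mathbb E|x|^2\le(v+o(1))M/N$.

### 3. The variance

Integration by parts against the vector field $\rho^2x$ gives

$$n\,\mathbb E\rho^2=(N-M)\,\mathbb E|x|^2-\alpha N\,\mathbb E\Big[\rho^2\sum_jx_jk'(R_j)\Big]+\alpha NM\,\mathbb E[\rho^2x\cdot\nabla A].$$

Since $\sum_jx_j=0$ and $k''\ge1/(2\pi)$, the inner sum is at least $|x|^2/(2\pi)$. Using $\chi\ge0$, $\mathbb Ex'=0$, $|k'(q)-\frac14|\le|q|$ and Eq. (A3),

$$\mathbb E[\rho^2x\cdot\nabla A]\le\mathbb E\big[|w\cdot w'|\,|x\cdot x'|\big]\le o(M^{-1/2})\cdot C\sqrt M/N=o(1/N).$$

Concentration gives $\mathbb E\rho^2=1-o(1)$ and $\mathbb E|R|^2|x|^2=o(M/N)$. Therefore $\mathbb E|x|^2=(v+o(1))M/N$.

By symmetry, $\Sigma$ is scalar on each of $\mathbb Re$, $V_0$ and $V^\perp$. The respective eigenvalues are

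$$(1+o(1))/M,\qquad (v+o(1))/N,\qquad (1+o(1))/N.\tag{A4}$$

### 4. Return to the Gibbs measure

By Eqs. (A1) and (A2), outside an event of probability $e^{-NM}$, the law of one unit given the others has log-density $O(NM/\sqrt K)=o(M)$ relative to $\mu$. Under $\mu$, a deviation of $|x|$ or $\sqrt M\,m$ by $\delta\sqrt{M/N}$ has probability at most $Ce^{-c\delta^2M}$.

Take a union bound over the $K\le CN^3$ units and let $\delta\to0$ slowly. With probability $1-o(N^{-20})$, uniformly in $i$,

$$|x_i|^2=(v+o(1))\frac MN,\qquad m_i=\frac1M+o\Big(\frac1M+\frac1{\sqrt N}\Big),$$

$$\sum_{i,l}(y_i\cdot y_l)^2=o(K^2/M),\qquad \Big\|\sum_iy_iy_i^T\Big\|_{\rm op}\le CK/M .\tag{A5}$$

The second line follows from Eqs. (A2) and (A4). Equations (A2), (A3) and (A5) prove part (i), with $\varepsilon_g\to\frac12\phi(1)$.

## Appendix B: Reduction to a Gaussian channel

Condition on $B$ and on values of $(|x_i|,y_i)_{i\le K}$ that satisfy Eq. (A5). In this appendix $P$ is the conditional law of the directions $u_i=x_i/|x_i|$. The symbol $\mathbb E_0$ refers to independent uniform directions.

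Let $\mathcal B$ be the set of frames with the same $\Theta$, and put

$$\Lambda[B',B'']=\sum_{j,l}\Lambda(b'_j\cdot b''_l),\qquad \kappa=\kappa_3+\kappa_4,\qquad \eta^2=M\kappa^2\le CM^2/K.$$

For $B'\in\mathcal B$, define $f_i(B')$ and $p_i(B')$ by subtracting the $\mathbb E_0$-means from

$$\alpha N\sum_jk(w_i\cdot b'_j)\qquad\text{and}\qquad\sum_jp\big(\sqrt{N/v}\;x_i\cdot b'_j\big).$$

These means do not depend on $B'$. The normalization of Eq. (4) does not depend on the teacher. Hence the posterior given $(W,\Theta)$ has Haar density proportional to $\exp\sum_if_i(B')$.

### 1. One hidden unit

**Lemma 1.** *Let $f\in\{f_i(B'),p_i(B')\}$ and $f'\in\{f_i(B''),p_i(B'')\}$. Uniformly in $i,B',B''$, for fixed $\theta$ and $d=2,3$,*

$$\mathbb E_0ff'=\frac MK\Lambda[B',B'']+o\Big(\frac{M^2}K\Big),\qquad \mathbb E_0|f|^de^{\theta(|f|+|f'|)}\le C_\theta\eta^d .$$

*Proof.* Put $z_j=\sqrt n\,u_i\cdot b'_j$. Then $\sum_jz_j=0$ and $\sum_jz_j^2=n$. Expanding $k$ around $m_i$ shows that, up to a constant, $f=\sum_jh(z_j)$ with

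$$h(z)=\frac{\kappa_3+o(\kappa)}6z^3+\frac{(1+o(1))\kappa_4}{24}z^4+r(z),\qquad r(0)=0,\quad |r'(z)|\le CN^{-3/2}z^4 .$$

By the Poincaré inequality on the sphere, $\sum_jr(z_j)$ has variance $O(M/N^3)=o(\eta^2)$.

The tensor $\sum_j(P_0b'_j)^{\otimes3}$ is traceless. The tensor $\sum_j(P_0b'_j)^{\otimes4}$ becomes traceless after subtracting an isotropic tensor of norm $O(1)$. On the sphere of radius $\sqrt n$, the polynomials defined by traceless symmetric $d$-tensors $T,T'$ have covariance $(d!+O(1/n))\langle T,T'\rangle$. Different degrees are orthogonal. Finally, $P_0b'_j\cdot P_0b''_l=b'_j\cdot b''_l-1/M$, and this shift changes the tensor inner products by $O(1)$. This proves the first claim.

The $L^6$ Poincaré inequality gives $\|f\|_6\le C\eta$. It remains to show $\mathbb E_0e^{\theta|f|}\le C_\theta$.

Represent $z=\sqrt n\,(G-\bar G\mathbf 1)/|G-\bar G\mathbf 1|$, where $G\in\mathbb R^M$ is standard Gaussian with coordinate mean $\bar G$. The event

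$$\{\sqrt n\le|G-\bar G\mathbf 1|\le2\sqrt n,\ |\bar G|\le1\}$$

is independent of $z$ and has probability at least $1/4$. On it, $|z_j|\le|G_j|+1\le3\sqrt M$. We have $|h(z)|\le C(\kappa|z|^3+z^4/N)$, and this bound is $o(1)z^2$ for $|z|\le3\sqrt M$. Independence of the $G_j$ gives $\mathbb E_0e^{\theta|f|}\le C(1+C_\theta\kappa)^M$. This is bounded because $M\kappa\to0$. ∎

Let $Q$ be the product law under which $u_i$ has density proportional to $e^{f_i(B)}$. Each density is within $O(\eta)$ of 1 in $L^2$ and is invariant under permutations of the $b_j$. Hence $u_i$ is centered under $Q$. By Cauchy–Schwarz applied to its tails, it is $C/M$-subgaussian.

### 2. Removing the interaction between student units

**Lemma 2.** $\mathbb E_Q(dP/dQ)^2\le e^{o(M^2)}$.

*Proof.* Write

$$k(w\cdot w')=k(y\cdot y')+k'(y\cdot y')\,x\cdot x'+k_2(w,w').$$

The binomial expansion shows that $k_2$ is positive semidefinite, and $k_2(w,w)\le C|x|^3$. Let $\Phi_2^\circ(w_i)$ be its feature vector minus the $\mathbb E_0$-mean. With $\beta_0=\alpha NM/(2K)$, we have $dP/dQ\propto e^{-H}$, where $H=H_0+H_1+H_2$ and

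$$H_0=\frac{\beta_0}4\Big|\sum_ix_i\Big|^2,\qquad H_1=\sum_{i\ne l}\Gamma_{il}\,u_i\cdot u_l,\qquad H_2=\beta_0\Big\|\sum_i\Phi_2^\circ(w_i)\Big\|^2 .$$

Centering the features changes $H$ only by a constant, by rotation invariance. Here $\Gamma_{il}=\beta_0|x_i||x_l|(k'(y_i\cdot y_l)-\frac14)$ for $i\neq l$, and $\Gamma_{ii}=0$. Equation (A5) gives $\|\Gamma\|_F^2=o(M^3)$. Positivity of the kernel $k'-\frac14$ gives $\Gamma\succeq-(CM^2/K)I$.

*Upper bound.* The function $H_1$ is affine in each $u_i$, and $\mathbb E_0e^{h\cdot u}\le e^{|h|^2/2n}$. Replacing the $u_i$ by Gaussian vectors one at a time gives, for fixed $\theta>0$,

$$\mathbb E_0e^{-\theta H_1}\le\det(I+2\theta\Gamma/n)^{-n/2}\le e^{2\theta^2\|\Gamma\|_F^2/n}=e^{o(M^2)}.$$

The function $r\mapsto\ln\mathbb E_0(dQ/du)^r$ is convex, vanishes at $r=1$, and is at most $CM^2$ at $r=2$. Hölder's inequality with $r\downarrow1$ therefore gives

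$$\mathbb E_Qe^{-2H}\le\mathbb E_Qe^{-2H_1}\le e^{o(M^2)}.$$

*Lower bound.* Split the units into a fixed number $L$ of nearly equal blocks. Apply a separate permutation of the teacher coordinates to each block. Every such transformation $\pi$ preserves $Q$, so

$$\mathbb E_Qe^{-H}\ge(M!)^{-L}\exp\big(-\mathbb E_Q\min_\pi H\circ\pi\big).\tag{B1}$$

We bound $H_1$ and $H_2$ uniformly in $\pi$, and then choose $\pi$ to make $H_0$ small.

For two blocks, let $X=\sum\Gamma_{il}u_iu_l^T$, with $i$ in the first and $l$ in the second. Their contribution to $H_1\circ\pi$ is at most $\sqrt M\|X\|_F$. Also $\mathbb E_Q\|X\|_F^2\le2\|\Gamma\|_F^2$. Thus $\mathbb E_Q\max_\pi H_1\circ\pi=o(M^2)$.

On the sphere of $u_i$, the kernel $k_2$ is rotation invariant and has trace at most $C|x_i|^3$. Its eigenvalues in degrees at least two are therefore at most $C|x_i|^3/M^2$. The density of $u_i$ has no degree-one component, so

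$$\|\mathbb E_Q\Phi_2^\circ(w_i)\|^2\le C\eta^2|x_i|^3/M^2\le C|x_i|^3/K.$$

The norm of a block sum of features does not depend on $\pi$. Hence $\mathbb E_Q\max_\pi H_2\circ\pi\le C_L\beta_0K(M/N)^{3/2}=o(M^2)$.

The coordinates of a block sum of the $x_i$ are $\sigma^2$-subgaussian, with $\sigma^2=CK/(LN)$. Split each block sum into its coordinates of modulus at most $L^{1/4}\sigma$ and a remainder. Add the truncated vectors one at a time, sorting each oppositely to the running sum.

The range (maximum minus minimum) of a sum of two oppositely sorted vectors is at most the larger of their ranges. The final range is thus at most $2L^{1/4}\sigma$. The full sum has coordinate mean zero, so its norm is at most $2\sqrt ML^{1/4}\sigma$ plus the norms of the remainders. Each remainder has mean square at most $CM\sigma^2e^{-c\sqrt L}$. This choice of $\pi$ gives $\mathbb E_QH_0\circ\pi\le CM^2/\sqrt L$.

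Since $L$ is arbitrary, Eq. (B1) gives $\mathbb E_Qe^{-H}\ge e^{-o(M^2)}$. ∎

In particular, events of $Q$-probability at most $e^{-cM^2}$ have vanishing $P$-probability.

### 3. Gaussian replacement

Let $\mathcal H$ be the Gaussian process on $\mathcal B$ with mean $M\Lambda[B,B']$ and covariance $M\Lambda[B',B'']$.

**Lemma 3.** *Uniformly over finite nonzero measures $\mathsf m$ on $\mathcal B$,*

$$\mathbb E_P\Big|\ln\int e^{\sum_if_i}\,d\mathsf m-\mathbb E\ln\int e^{\mathcal H}\,d\mathsf m\Big|=o(M^2).$$

*The same holds with $p_i$ in place of $f_i$.*

*Proof.* For any probability average $\langle\cdot\rangle$ on $\mathcal B$, Taylor's theorem gives

$$\ln\langle e^f\rangle=\langle f\rangle+\tfrac12\langle f^2\rangle-\tfrac12\langle f\rangle^2+O\big(\langle|f|^3e^{2|f|}\rangle\big).$$

Write $\mathcal H$ as a sum of $K$ independent, identically distributed Gaussian processes. By Lemma 1, the first two moments of $f_i$ under $Q$ agree with those of one summand up to $o(M^2/K)$. Both expected remainders are also $o(M^2/K)$. Replacing one term at a time proves the claim for the $Q$-mean of $\mathcal F=\ln\int e^{\sum f_i}d\mathsf m$.

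The variable $u_i$ enters $\mathcal F$ through $\ln\langle e^{f_i}\rangle$, where the average is formed from the other units. Its modulus is at most $\ln\langle e^{|f_i|}\rangle$. Apply Jensen's inequality to $x(\ln x)^2$ on $[1,\infty)$ and use Lemma 1. The centered exponential moment of this term is then at most $1+C\theta^2\eta^2$ for $|\theta|\le1$.

Multiplying along the Doob martingale gives $\mathbb E_Qe^{\theta(\mathcal F-\mathbb E_Q\mathcal F)}\le e^{C\theta^2M^2}$. By Lemma 2, Cauchy–Schwarz and Jensen,

$$\mathbb E_P|\mathcal F-\mathbb E_Q\mathcal F|\le C\theta M^2+o(M^2)/\theta .$$

Let $\theta\downarrow0$. The proof for $p_i$ is identical. ∎

## Appendix C: Derivation of the Gaussian free energy

Identify $V$ with $\mathbb R^M$ so that $\bar b=\mathbf 1/M$. A frame is then an orthogonal matrix with rows $b_j$ that fixes $\mathbf 1$. Put

$$T(B)=\Big(\sqrt{\lambda_3}\sum_jb_j^{\otimes3},\ \sqrt{\lambda_4}\sum_jb_j^{\otimes4}\Big).$$

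For $t\ge0$ and $A\succeq0$, consider observations with independent standard Gaussian noise,

$$Y=\sqrt{tM}\,T(B)+Z,\qquad Y_A=\sqrt M\,A^{1/2}B+Z'.$$

At $t=1$, the process $\sqrt M\langle Y,T(B')\rangle$ is $\mathcal H$. Let $\mathcal Z$ be the likelihood ratio of the observations against pure noise, and set $F_M(t,A)=M^{-2}\mathbb E\ln\mathcal Z$. Their mutual information with $B$ is

$$M^2\Big[\frac t2\Lambda(1)+\frac{\operatorname{tr}A}{2M}-F_M(t,A)\Big].$$

**Lemma 4.** $F_M(t,sI)\to F(t,s)=\max_{0\le q\le1}\big[\frac t2\Lambda(q)+\frac{sq}2-D(q)\big]$.

The next three subsections prove this lemma. Write $\langle B\rangle$ for the posterior mean and $B'$ for a posterior sample. The I-MMSE identity [22] gives

$$\partial_tF_M=\frac{\mathbb E\Lambda[B,B']}{2M},\qquad \nabla_AF_M=\frac{\mathbb E\langle B\rangle\langle B\rangle^T}{2M}.\tag{C1}$$

The Hessian in $(t,s)$ has entries $\frac12\mathbb E\|\operatorname{Cov}(X,X')\|_F^2$, with posterior covariances of $X,X'\in\{T,B\}$. This is a Gram matrix, so $F_M(t,sI)$ is jointly convex, as in Ref. [17].

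We also use a consequence of the chain rule. Suppose that $(B,\mathcal D,J)$ is independent of the noise in $Y_{sI}$, that $J$ takes values in a finite set $\mathcal J$, and that $\tilde B$ is a function of $(\mathcal D,J)$. Then

$$I(B;Y_{sI}\mid\mathcal D)\le\ln|\mathcal J|+\tfrac12sM\,\mathbb E\|B-\tilde B\|_F^2 .\tag{C2}$$

### 1. The entropic term

At $t=0$, removing the direction $\mathbf 1$ changes $F_M$ by $o(1)$. It leaves the observation $\sqrt s\,O+Z'/\sqrt n$, with $O$ Haar distributed in $O(n)$. We use two published facts.

- The symmetrized singular-value distribution of this matrix converges to $\vartheta_s$ [23,24].
- For pure noise, that distribution satisfies a large deviation principle at speed $n^2$, with rate $\frac12\int x^2d\vartheta-\iint\ln|x-y|\,d\vartheta\,d\vartheta-\frac34$ [25].

Both hold in the Wasserstein metric $W_1$, since the second moment is exponentially tight.

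The function $\ln\mathcal Z$ depends only on the singular values and is $CM$-Lipschitz in nuclear norm. It therefore varies by $O(\delta M^2)$ on the $W_1$-ball $\mathcal U$ of radius $\delta$ around $\vartheta_s$. Since $\mathbb E_{\rm noise}[\mathcal Z1_{\mathcal U}]\to1$, on this ball

$$\ln\mathcal Z=-\ln\mathbb P_{\rm noise}(\mathcal U)+O(\delta M^2).$$

The rate at $\vartheta_s$ is $\Psi(s)$. Letting $\delta\to0$ and using Gaussian concentration gives $F_M(0,sI)\to\Psi(s)$.

The capacity of the Gaussian channel gives $\Psi(s)\ge\frac s2-\frac12\ln(1+s)$. The second-moment bound $\mathbb E\ln\mathcal Z\le\ln\mathbb Ee^{sn\operatorname{tr}O}$ and concentration on each component of $O(n)$ give $\Psi(s)\le Cs^2$. Thus $D$ is convex and lower semicontinuous, with

$$D(0)=0,\qquad D(q)\ge cq^2,\qquad D(q)<\infty\ \text{ for }q<1.\tag{C3}$$

### 2. Concentration of the large overlaps

Let $F_\infty$ be a locally uniform subsequential limit of $F_M(t,sI)$. Fix a point $t,s>0$ where it is differentiable, and put $q=2\partial_sF_\infty$. By convexity, the gradients of $F_M$ converge along every sequence tending to this point.

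Let $\mathcal Y$ denote the observations, let $\mathcal J$ be the set of signed permutation matrices, and put $\delta=M^{-1/4}$. We claim that

$$\mathbb E\max_{J\in\mathcal J}\langle J,BB'^T-qI\rangle=o(M).\tag{C4}$$

*Step 1.* Let $J$ be the maximizer and $\tilde B=\mathbb E[B\mid\mathcal Y,B',J]$. Given $(\mathcal Y,B')$, a fresh observation $Y_{\delta I}$ carries information $\frac12\delta M^2(1-q+o(1))$. Since $\ln|\mathcal J|=o(\delta M^2)$, Eq. (C2) gives $\mathbb E\|\tilde B\|_F^2\le(q+o(1))M$.

By Eq. (C1) and orthogonality of conditional expectations, $\mathbb E\|\tilde B-\langle B\rangle\|_F^2=o(M)$. So $B$ may be replaced by $\langle B\rangle$ in $\mathbb E\langle J,BB'^T\rangle$ at cost $o(M)$. By exchangeability, $B'$ may then be replaced as well. It remains to bound $\mathbb E\max_J\langle J,\langle B\rangle\langle B\rangle^T-qI\rangle$.

*Step 2.* For $J\in\mathcal J$ put $A=I+(J+J^T)/2$, so that $0\preceq A\preceq2I$. Let $X_A$ be the increase of $\ln\mathcal Z$ caused by a fresh observation $Y_{\delta A}$. Relative entropy with respect to a standard Gaussian is at least half the squared mean, so

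$$\mathbb E[X_A\mid\mathcal Y]\ge\tfrac12\delta M\,\big\langle A,\langle B\rangle\langle B\rangle^T\big\rangle.\tag{C5}$$

Given $B$, the variable $X_A$ is a $CM$-Lipschitz function of the noise, and its law does not depend on $B$. Hence

$$\mathbb E\max_A(X_A-\mathbb EX_A)\le CM\sqrt{\ln|\mathcal J|}=o(\delta M^2).\tag{C6}$$

*Step 3.* Put $\Delta F(A')=F_M(t,sI+A')-F_M(t,sI)$. Information from conditionally independent observations is subadditive, so $\Delta F$ is superadditive. It is also invariant under conjugation by permutations. We average over permutations, in the manner of Han's inequality [26].

Take $L=\lfloor M^{1/8}\rfloor$ independent random conjugates of $A$. Their average differs from $(\operatorname{tr}A/M)I$ by $O(\sqrt{M/L})$ in expected Frobenius norm. By Eq. (C1), $\Delta F$ is $M^{-1/2}$-Lipschitz in that norm. Uniformly in $A$,

$$\frac{\mathbb EX_A}{M^2}=\Delta F(\delta A)\le\frac1L\,\Delta F\Big(\delta L\frac{\operatorname{tr}A}M\,I\Big)+\frac{C\delta}{\sqrt L}=\frac\delta2\Big(q\frac{\operatorname{tr}A}M+o(1)\Big).$$

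Combine this with Eqs. (C5) and (C6), and subtract $\mathbb E\|\langle B\rangle\|_F^2-qM=o(M)$. This proves Eq. (C4).

### 3. The variational formula

The entries of $BB'^T-qI$ with modulus above $\epsilon$ form a bipartite graph of degree at most $4/\epsilon^2$. By König's theorem it is a union of at most $4/\epsilon^2$ matchings. Equation (C4) shows that the expected sum of the moduli of these entries is $o(M)$. The cubed moduli of the other entries sum to at most $4\epsilon M$.

It follows that $\mathbb E\Lambda[B,B']=M\Lambda(q)+o(M)$. Thus, at every interior point of differentiability,

$$\partial_tF_\infty=\tfrac12\Lambda(2\partial_sF_\infty).\tag{C7}$$

At such a point the tangent plane lies below $F_\infty$. For all $s'\ge0$,

$$\Psi(s')\ge F_\infty(t,s)-\tfrac t2\Lambda(q)+\tfrac q2(s'-s).$$

Optimizing over $s'$ gives $F_\infty\le F$, which extends everywhere by continuity.

Conversely, fix any $q\in[0,1]$. Integrate Eq. (C7) along almost every line of slope $-\Lambda'(q)$, using convexity of $\Lambda$ on $[0,1]$. By continuity,

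$$F_\infty(t,s)\ge\Psi(s+t\Lambda'(q))+\tfrac t2[\Lambda(q)-q\Lambda'(q)]\ge\tfrac t2\Lambda(q)+\tfrac{sq}2-D(q).$$

This proves Lemma 4. ∎

## Appendix D: Derivation of the reconstruction threshold

### 1. Information and the upper bound on the overlap

We have

$$I(B;W\mid\Theta)=\mathbb E\Big[\sum_if_i(B)-\ln\int e^{\sum_if_i(B')}dB'\Big].$$

The integrand is $O(N^5)$, so the failure of Eq. (A5) is negligible. Apply Lemma 3 to $\delta_B$ and to Haar measure. Lemma 4 then gives Eq. (9).

By Eq. (8), $\omega=\max_{q>0}\Lambda(q)/(2D(q))$. If $\omega\le1$, the maximum in Eq. (9) is zero. If $\omega<1$, its only maximizer is $q=0$.

Suppose $\omega>1$, and let $q_0$ maximize the ratio. Equation (C3) gives $c\Lambda(1)\le\omega\le C\Lambda(1)q_0$, so $q_0$ is bounded below by a universal constant. We have $\frac12\Lambda-D\le(\omega-1)D$, with equality at $q_0$, and $D$ is strictly increasing. Hence $q_-\ge q_0$ and $F(1,0)\ge(\omega-1)D(q_0)$. This completes part (ii). Finiteness of $D$ on $[0,1)$ also gives $q_-\to1$ as $\omega\to\infty$.

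Now add the observation $Y_{sI}$ and absorb its likelihood into $\mathsf m$. Lemmas 3 and 4 give

$$M^{-2}I(B;Y_{sI}\mid W,\Theta)\to\tfrac s2-F(1,s)+F(1,0).$$

Take any estimator based on $(W,\Theta)$, with mean overlap $\varrho'$. Let $J$ list the best index $l(j)$ and sign for each $j$, so that $J$ has at most $(2M)^M$ values. With $\tilde b_j=\pm\varrho'\hat b_{l(j)}$, Eq. (C2) bounds the left side by $\frac s2(1-\varrho'^2)+o(1)$. The right derivative of $F(1,\cdot)$ at zero is $q_+/2$. Letting $s\downarrow0$ yields

$$\limsup\varrho'\le\sqrt{q_+}.\tag{D1}$$

### 2. Reconstruction when $\Theta$ is known

Let $\omega>1$ and $0<\ell'<\ell$, and put $\mathcal E=\{B':\Lambda[B,B']\le\ell'M\Lambda(1)\}$. Let $F_{\mathcal E}(t)$ be $F_M(t,0)$ with the integral over frames restricted to $\mathcal E$. Let $\bar T$ be the corresponding Gibbs mean of $T$.

Cauchy–Schwarz gives $\|T(B)-\bar T\|\ge(1-\ell')\|T(B)\|$. By Gaussian integration by parts,

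$$F_{\mathcal E}'(t)=\frac{\mathbb E\big[\|T(B)\|^2-\|T(B)-\bar T\|^2\big]}{2M}\le\frac{\Lambda(1)}2\big[1-(1-\ell')^2\big]<\frac{\Lambda(q_-)}2 .$$

The last expression is the left derivative of $F(\cdot,0)$ at $1$. Since $F_{\mathcal E}\le F_M$, integrating from a point slightly below $1$ gives $\limsup F_{\mathcal E}(1)<F(1,0)$.

By Lemma 3, a frame sampled with density proportional to $\exp\sum_ip_i(B')$ avoids $\mathcal E$ with probability tending to one. Outside $\mathcal E$, the identity $\sum_l(b_j\cdot b'_l)^2=1$ implies

$$M^{-1}\sum_j\max_l|b_j\cdot b'_l|\ge\ell'.$$

The conclusion survives any perturbation of the log-density that is uniformly $o(M^2)$.

### 3. Replacing $\Theta$ by its estimate

The gaps in Eq. (A4) are at least $c/N$, while the error in Eq. (A2) is $o(1/N)$. The Davis–Kahan theorem [27] gives, for every $\omega$,

$$|\hat e-e|+\|P_{\hat V_0}-P_0\|_F\to0.\tag{D2}$$

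Now let $\omega>1$, so that $N^2+M^2N\ll K\ll M^6$. Choose the isometry $O:V_0\to\hat V_0$ for which $A=P_0O$ is positive semidefinite, and put $\Delta=O-A$. The frames of Sec. III C are $\hat b_j=OP_0b'_j+\hat e/\sqrt M$ with $B'\in\mathcal B$. They satisfy $|\hat b_j-b'_j|=o(1)$. Define

$$z_{ij}=\sqrt{N/v}\;x_i\cdot b'_j,\qquad d_{ij}=\sqrt{N/v}\;w_i\cdot(O-I)P_0b'_j .$$

It suffices to prove, with probability tending to one,

$$\sup_{B'}\Big|\sum_{i,j}\big[p(z_{ij}+d_{ij})-p(z_{ij})\big]\Big|=o(M^2).\tag{D3}$$

We use the following tail bound [28]. If $X$ has independent $\sigma^2$-subgaussian rows in $\mathbb R^d$ and $Y$ is fixed, then with probability at least $1-e^{-L}$,

$$\|Y^TX\|_F^2\le3\sigma^2\big(d\|Y\|_F^2+L\|Y\|_{\rm op}^2\big).\tag{D4}$$

*Size of the displacement.* Apply Eq. (D4) to the $x_i$ under $Q$, with $L=\delta M^2$ and arbitrarily small fixed $\delta$. Equation (A5) and Lemma 2 give

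$$\|(I-P_0)\Sigma_WP_0\|_F^2\le\frac{CM}{NK},\qquad |P_0\Sigma_We|^2=o\Big(\frac M{NK}\Big).$$

We have $\Sigma_WO=O\Omega$, where $\Omega$ is symmetric with eigenvalues $(v+o(1))/N$. Projecting this identity onto $V_0^\perp$ gives a Sylvester equation for $\Delta$ with spectral gap $c/N$. Its $e$-component has gap $c/M$, and is coupled to the remaining components by entries of norm $O(K^{-1/2})$. Therefore

$$\|\Delta\|_F^2\le\frac{CNM}K,\qquad |e^T\Delta|^2\le CM^2\Big(|P_0\Sigma_We|^2+\frac{\|\Delta\|_F^2}K\Big)=o\Big(\frac{M^3}{NK}\Big).$$

Also $\|A-I\|_F\le\|\Delta\|_F^2$, because $A^2+\Delta^T\Delta=I$. Split $d=d^\parallel+d^\perp$ according to the components of $w_i$ in $V$ and $V^\perp$. Equations (A2) and (A4) give

$$\|d^\parallel\|_F^2=o(M^2),\qquad \|d\|_F^2\le CNM,\qquad \max d_{ij}^2\le CN^2M/K=o(M).\tag{D5}$$

*Moments.* Fix an integer $r\ge2$ and a frame, and put $X_i=cM^{1-r}\sum_jz_{ij}^{2r}$. For small $c$, the Gaussian comparison in Lemma 1 gives $\mathbb E_0e^{4X_i}\le C$. Hölder's inequality then gives $\mathbb E_Qe^{X_i}\le1+CM^{2-r}$.

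The quantity $(\sum z_{ij}^{2r})^{1/2r}$ is a seminorm in the rotation that defines $B'$. Its supremum is at most twice its maximum over a $\frac12$-net of $O(n)$ in operator norm, and such a net needs at most $5^{n^2}$ points. Chernoff's bound and Lemma 2 yield

$$\sup_{B'}\sum_{i,j}z_{ij}^{2r}\le C(KM+M^{r+1}).\tag{D6}$$

*First-order term.* By Eq. (D6) with $r=2,3$, the matrix $G=(p'(z_{ij}))$ satisfies $\|G\|_F\le CM$. Hence $\langle G,d^\parallel\rangle=o(M^2)$.

Let $W_\perp$ have as rows the components of the $w_i$ in $V^\perp$. Under $\mu^{\otimes K}$, given the components in $V$, these rows are independent and $C/N$-subgaussian. Apply Eq. (D4) with $Y=G$ and $L=C(NM+M^2\ln N)$. This choice covers both the factor $Z_*^{-1}$ in Eq. (A1) and an $N^{-20}$-net of frames. Uniformly in $B'$,

$$\langle G,d^\perp\rangle^2\le CN\|\Delta\|_F^2\,\|G^TW_\perp\|_F^2\le CM^4\,\frac{N^2+NM\ln N}K=o(M^4).$$

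*Remainder.* The Taylor remainder in Eq. (D3) is at most

$$C\sum_{i,j}\big[\kappa_3\sqrt M+\kappa_4d_{ij}^2+\kappa_4z_{ij}^2\big]d_{ij}^2 .$$

By Eq. (D5), the first two terms contribute $O(\sqrt{NM})+o(M^2)=o(M^2)$. In the third term, entries with $z_{ij}^2\le\delta M$ contribute at most $C\delta M^2$. By Eq. (D6) with $r=6$, the other entries satisfy $\sum z_{ij}^2\le C\delta^{-5}M^2$. They contribute at most $C\delta^{-5}NM^3/K=o(M^2)$.

Letting $\delta\to0$ proves Eq. (D3), and hence $\liminf\varrho\ge\ell$.

### 4. The best generalization error

Split $\tau_B=\tau_B^{\le2}+\tau_B^{>2}$ by Hermite degree. The first part depends only on $\Theta$. For any two orthonormal frames,

$$\langle\tau_B^{>2},\tau_{\hat B}^{>2}\rangle=M^{-1}\sum_{j,l}\psi(b_j\cdot\hat b_l).$$

By Eq. (D2), $\|\tau_{\hat B}^{\le2}-\tau_B^{\le2}\|\to0$ for the frames of Sec. III C.

Consider the predictor $\hat\tau=\tau_{\hat B}^{\le2}+\theta\,\tau_{\hat B}^{>2}$. For $\theta=0$ its error tends to $\frac12\psi(1)$. For $\omega>1$ and $\theta\ge0$, convexity and positivity of $\psi$ bound its limiting error by

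$$\tfrac12\big[(1+\theta^2)\psi(1)-2\theta\psi(\ell)\big].$$

Taking $\theta=\psi(\ell)/\psi(1)$, together with Eq. (D1), completes part (iv).

Finally, let $B'$ be a posterior sample given $(W,\Theta)$. Every predictor based on $(W,\Theta)$ has mean error at least

$$\tfrac14\mathbb E\|\tau_B-\tau_{B'}\|^2\ge\tfrac12\psi(1)\Big[1-\mathbb E\,M^{-1}\sum_j\max_l|b_j\cdot b'_l|\Big].$$

For $\omega<1$ we have $q_+=0$, so Eq. (D1) completes part (iii). ∎

## References

1. A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge University Press, 2001).
2. H. S. Seung, H. Sompolinsky, and N. Tishby, Phys. Rev. A **45**, 6056 (1992).
3. D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).
4. M. Biehl, E. Schlösser, and M. Ahr, Europhys. Lett. **44**, 261 (1998).
5. E. Oostwal, M. Straat, and M. Biehl, Physica A **564**, 125517 (2021).
6. A. Afanah and B. Rosenow, Unified description of learning dynamics in the soft committee machine from finite to ultra-wide regimes, arXiv:2512.16556.
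7. A. Afanah and B. Rosenow, arXiv:2603.20010.
8. B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, arXiv:1806.05451.
9. J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, and R. Skerk, arXiv:2510.24616.
10. N. Rubin, I. Seroussi, and Z. Ringel, arXiv:2310.03789.
11. P. Baglioni *et al.*, arXiv:2612.35680.
12. Y. Tian, arXiv:1909.13458.
13. F. Martinelli, B. Şimşek, W. Gerstner, and J. Brea, Expand-and-Cluster: Parameter recovery of neural networks, ICML (2024).
14. P. Comon, Signal Process. **36**, 287 (1994).
15. A. Auddy and M. Yuan, arXiv:2303.18156.
16. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová, arXiv:1701.08010.
17. H.-B. Chen, J.-C. Mourrat, and J. Xia, arXiv:2104.05360.
18. R. H. Morsi and A. A. Rahman, arXiv:2609.06971.
19. S. Mei, A. Montanari, and P.-M. Nguyen, Proc. Natl. Acad. Sci. USA **115**, E7665 (2018).
20. F. Krzakala, J. Xu, and L. Zdeborová, arXiv:1603.08447.
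21. D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
22. D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
23. R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 678 (2007).
24. U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).
25. F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000), Chap. 5.
26. T. S. Han, Inf. Control **36**, 133 (1978).
27. C. Davis and W. M. Kahan, SIAM J. Numer. Anal. **7**, 1 (1970).
28. D. Hsu, S. M. Kakade, and T. Zhang, Electron. Commun. Probab. **17**, no. 52 (2012).
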